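\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gm}{G_{\max}}

\begin{document}

\title{A Short Convergence Proof for\\ Non-Stationary Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To tune the auto-scaling rule of a serverless platform, Anselmi, Gaujal and
Rebuffi introduced a Kiefer--Wolfowitz scheme that sees only transient samples
of a Markov chain. Their main results are that the iterates converge almost
surely and that the mean squared error is $O(n^{-2/3})$. In this paper, we
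derive both results from one elementary inequality.

The idea is to measure the distance from the iterate to an interval whose
deterministic radius absorbs the drift and all the bias, so that only the
variance remains to be summed. The proof uses no coupling, no differential
equation and no martingale convergence theorem. The original statements are
not correct as printed. We amend them and show by examples that each amendment
is needed. In particular, we obtain the announced constant for exactly those
values of the convexity parameter for which it is valid.
\end{abstract}

\section{Introduction}

\subsection{Auto-scaling with Transient Samples}

When a job finds no idle server, a serverless platform must decide how many
servers to start. Extra servers consume energy but spare later jobs a delay.
Anselmi, Gaujal and Rebuffi~\cite{AGR} describe this choice by a real
parameter $\theta$ and minimize the stationary cost of the resulting Markov
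chain. Since the stationary law cannot be sampled, they feed the
Kiefer--Wolfowitz scheme~\cite{KW} with the last states of runs of logarithmic
length. An earlier scheme of this kind is due to Pflug~\cite{Pflug}.

\subsection{Addressed Problem}

The two main theorems of~\cite{AGR} concern a general finite Markov chain and
have separate proofs. Almost sure convergence is obtained from optimal
couplings, the Borel--Cantelli lemma, martingale convergence, a boundedness
argument and the theory of asymptotic pseudotrajectories~\cite{Benaim}. The
rate is obtained from a five-term expansion of the error and a quoted lemma on
nonlinear recursions. Our objective is \emph{one short, self-contained
argument that gives both}.

\subsection{Stochastic Optimization Framework}

Classical stochastic approximation offers another route, once the effect of
transient sampling is regarded as a bias. For convergence, one can invoke
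Dvoretzky's theorem~\cite{Dvoretzky}, which then contains the difficulty. Its
proof by Derman and Sacks~\cite{DS}, which the authors of~\cite{Vajjha} found
to be the shortest, combines an almost surely convergent martingale series,
the Borel--Cantelli lemma and estimates on real sequences. One can also use
the almost-supermartingale theorem of Robbins and Siegmund~\cite{RS};
see~\cite{KV} for biased noise with growing variance. In either case, the
mean-square rate requires a second argument. For unbiased cost samples, the
order $n^{-2/3}$ goes back to Dupa\v{c}~\cite{Dupac}, and the usual tools are
Chung's lemma~\cite{Chung} or an induction as in~\cite{BCZ}. We invoke none of
these results.

\subsection{Novelty of our Approach: A Moving Interval}

Let $d_n$ be the distance from the $n$th iterate to
$[\theta^*-a_n,\theta^*+a_n]$, where $\theta^*$ is the minimizer. If the
radius $a_n$ shrinks no faster than the mean dynamics, then
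\[
 \E[d_{n+1}^2\mid\text{past}]\le q_n^2d_n^2+v_n ,
\]
where $q_n\le1$ and $v_n$ bounds the variance of one step. One explicit radius
gives almost sure convergence, and another gives the rate. In both cases, it
only remains to sum the inequality.

The closest earlier arguments are the proofs of Dvoretzky's theorem
in~\cite{Dvoretzky,RS}, from which we take the squared distance to a ball and
the form of the drift bound~\eqref{eq:T1}. We also borrow the nearest-point
step from Blackwell~\cite{Blackwell}, the stopping argument from Kolmogorov's
inequality (used in this context in~\cite{Wolfowitz}), and the weighted
telescoping sum from the usual proof of Chung's lemma. Shrinking tubes appear
in concentration results as well~\cite{LLZ}. Our simplification consists in
letting the radius carry the drift and the bias. This removes the need for a
convergence theorem, and it makes the recursion for the rate linear.

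\subsection{Summary of our Contribution}

Theorem~\ref{th:as} gives almost sure convergence, and mean-square convergence
at no extra cost. Theorem~\ref{th:rate} gives the rate $O(n^{-2/3})$ with an
explicit constant. We drop several hypotheses of~\cite{AGR} and allow shorter
runs.

We do not prove the statements of~\cite{AGR} verbatim, because they need
amending. All amendments but one replace a printed hypothesis by the one that
the proof in~\cite{AGR} uses. The remaining one concerns the convexity
parameter $\kappa$. With step size $1/n$, the announced rate is valid in
general if and only if $\kappa>1/3$, and the announced constant if and only if
$\kappa\ge(6+\sqrt2)/17\approx0.436$. Multiplying the step size by a constant
restores the rate for every $\kappa>0$.

\subsection{Organization}

Section~\ref{sec:framework} fixes the model. Section~\ref{sec:KW} recalls the
algorithm and states the two theorems. Section~\ref{sec:application} relates
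them to the statements printed in~\cite{AGR}. The Appendix contains the whole
proof of both theorems and can be read directly after Section~\ref{sec:KW}.

\section{Framework}
\label{sec:framework}

Let $\mathcal X$ be a finite set. For each $\theta\in\R$, let $P_\theta$ be a
transition matrix on $\mathcal X$ with stationary distribution $m_\theta$; any
randomization of the policy is included in $P_\theta$. State $x$ has cost
$F(\theta,x)$, and the goal is to find a minimizer $\theta^*$ of
\[
 f(\theta):=\sum_{x\in\mathcal X}m_\theta(x)F(\theta,x).
\]
The optimizer can run the chain and observe costs, but knows neither
$P_\theta$ nor $m_\theta$. We write $u^+:=\max\{u,0\}$.

\section{The Non-stationary Kiefer--Wolfowitz Algorithm}
\label{sec:KW}

\subsection{Description of the Algorithm}

Algorithm~2 of~\cite{AGR} takes a deterministic initial value $\theta_1$, a
state $x_{\rm start}$, an integer $K\ge1$, positive sequences $(\gamma_n)$ and
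$(\delta_n)$, and integer run lengths $(\tau_n)$. In episode $n\ge1$, it
performs $K$ runs with parameter $\theta_n+\delta_n$ and $K$ runs with
parameter $\theta_n-\delta_n$. These runs start at $x_{\rm start}$, last
$\tau_n$ steps and are independent given the previous episodes. If
$X_{n,1}^\pm,\dots,X_{n,K}^\pm$ are their last states, then
\begin{equation}
\label{eq:update}
 \theta_{n+1}=\theta_n-\gamma_nY_n,\qquad
 Y_n:=\frac1{2K\delta_n}\sum_{i=1}^K
 \bigl(F(\theta_n+\delta_n,X_{n,i}^+)-F(\theta_n-\delta_n,X_{n,i}^-)\bigr).
\end{equation}
Each $\theta_n$ takes finitely many values, so all the expectations below are
finite. We denote by $\E_n$ and $\Var_n$ the mean and variance conditioned on
episodes $1,\dots,n-1$.

\subsection{Convergence Results}

The assumptions are numbered as in~\cite{AGR}.

\begin{assumption}[Regularity of the cost]
\label{as:reg}
\leavevmode
\begin{enumerate}
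\item[(1.a)] $f$ is differentiable on $\R$ and of class $\mathcal C^3$ near
$\theta^*$.
\item[(1.b)] $f'$ is Lipschitz, with constant $\ell$.
\item[(1.c)] $F(\theta,x)=G(\theta,x)+b(\theta)$ with $0\le G\le\Gm$.
\item[(1.d)] For some $L,r>0$, we have $f'>r$ on $(L,\infty)$ and $f'<-r$ on
$(-\infty,-L)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Uniform mixing]
\label{as:mixing}
For some $C_1>0$ and $\rho\in(0,1)$, we have
$\|P_\theta^t(x,\cdot)-m_\theta\|_1\le C_1\rho^t$ for all $\theta$, $x$ and
$t\ge0$.
\end{assumption}

\begin{assumption}[Uniqueness]
\label{as:unique}
The only zero of $f'$ is $\theta^*$.
\end{assumption}

\begin{assumption}[Strong convexity at the minimizer]
\label{as:convex}
For some $\kappa>0$, we have
$f'(\theta)(\theta-\theta^*)\ge\kappa(\theta-\theta^*)^2$ for all $\theta\in\R$.
\end{assumption}

The first theorem holds under the parametrization
\begin{equation}
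\label{eq:param}
 \delta_n\to0,\qquad \sum_n\gamma_n=\infty,\qquad
 \sum_n\frac{\gamma_n^2}{\delta_n^2}<\infty,\qquad
 \sum_n\frac{\gamma_n}{\delta_n}\rho^{\tau_n}<\infty .
\end{equation}
By the Cauchy--Schwarz inequality, the last condition follows from the third
whenever
\begin{equation}
\label{eq:tau}
 \tau_n\ge\alpha\,\frac{\log n}{\log(1/\rho)}\quad\text{for some }\alpha>\tfrac12 .
\end{equation}

\begin{theorem}
\label{th:as}
Under Assumptions~\ref{as:reg}--\ref{as:unique} and~\eqref{eq:param}, we have
$\theta_n\to\theta^*$ almost surely and in mean square.
\end{theorem}

The second theorem gives the speed of convergence.

\begin{theorem}
\label{th:rate}
Suppose that Assumptions~\ref{as:reg}--\ref{as:convex} and~\eqref{eq:tau}
hold. Let $\delta_n=n^{-1/6}$ and $\gamma_n=g/n$ with $g>1/(3\kappa)$, and set
$\lambda:=\kappa-1/(3g)$. Then
\begin{equation}
\label{eq:rate}
 \limsup_{n\to\infty}n^{2/3}\,\E[(\theta_n-\theta^*)^2]\le
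 \left(\frac{|f'''(\theta^*)|}{6\lambda}
 +\frac{\Gm}{4}\sqrt{\frac{g}{K\lambda}}\right)^2 .
\end{equation}
\end{theorem}

Both proofs are given in the Appendix.

\section{Application to the Original Statements}
\label{sec:application}

\subsection{Comparison of the Hypotheses}

We have dropped four hypotheses of~\cite{AGR}: the global $\mathcal C^3$
regularity of $f$, the monotonicity of $\gamma_n$, $\delta_n$ and
$\gamma_n/\delta_n$, the bound
$|b(\theta+\eps)-b(\theta-\eps)|\le C_2|\theta-\theta^*|\eps$ (printed there
without the last absolute value), and the bound $4\kappa/C_2$ on the first
step size.

In four places, we follow the proof in~\cite{AGR} rather than the printed
statement.
\begin{itemize}
\item Assumption~\ref{as:convex} is printed with an arbitrary $\theta'\ge0$ in
place of $\theta^*$. No function satisfies that version, as one sees by
letting $\theta'\to\infty$. The proof uses the version above.
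\item Assumption~\ref{as:unique} is printed as uniqueness of the minimum. The
Lyapunov step of the proof uses $f'\ne0$ away from~$\theta^*$.
\item Theorem~1 is printed with $\tau_n\to\infty$. Its proof takes
$\rho^{\tau_n}=n^{-\alpha}$ with $\alpha>1$, which is a case
of~\eqref{eq:tau}.
\item Theorem~2 is printed with $\delta_n=n^{-2/3}$. Its proof takes
$\delta_n=n^{-1/6}$.
\end{itemize}

\subsection{Recovering the Announced Constant}

For $g=1$ and every $\kappa>0$, Theorem~2 of~\cite{AGR} announces that
\begin{equation}
\label{eq:announced}
 \limsup_{n\to\infty}n^{2/3}\,\E[(\theta_n-\theta^*)^2]\le
 \frac{\bigl(2C_0+\sqrt2\,\Gm C_1^{1/2}\bigr)^2}{8\kappa^2}+\frac{\Gm^2}{2\kappa},
\end{equation}
where $C_0=\sup|f'''|$ is the constant supplied by the Taylor estimate in its
proof. Let $\kappa_0:=(6+\sqrt2)/17$ be the solution of
$\kappa-1/3=\kappa/\sqrt{18}$.

\begin{proposition}
\label{pr:constant}
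In the setting of Theorem~\ref{th:rate} with $g=1$,
inequality~\eqref{eq:announced} holds whenever $\kappa\ge\kappa_0$.
\end{proposition}

\begin{proof}
The bound in~\eqref{eq:rate} is at most
$S:=\bigl(C_0/(6\lambda)+\Gm/(4\sqrt\lambda)\bigr)^2$. If $\kappa\ge1/2$, then
$\lambda\ge\kappa/3$ and
\[
 S\le\frac{C_0^2}{18\lambda^2}+\frac{\Gm^2}{8\lambda}
 \le\frac{C_0^2}{2\kappa^2}+\frac{3\Gm^2}{8\kappa},
\]
which suffices. If $\kappa_0\le\kappa<1/2$, then
$\lambda\ge\kappa/\sqrt{18}\ge\kappa^2/4$, so that
\[
 S\le\left(\frac{C_0}{\sqrt2\,\kappa}+\frac{\Gm}{2\kappa}\right)^2
 =\frac{(2C_0+\sqrt2\,\Gm)^2}{8\kappa^2}.
\]
When $|\mathcal X|\ge2$, Assumption~\ref{as:mixing} with $t=0$ and
$m_\theta(x)\le1/2$ gives $C_1\ge1$, and we are done. When $|\mathcal X|=1$,
there is no noise. We may then take $v_n=0$ in the Appendix, which removes the
term containing $\Gm$ from~\eqref{eq:rate}.
\end{proof}

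\subsection{Necessity of the Amendments}

The examples below also satisfy the hypotheses of~\cite{AGR} that we have
dropped.

\begin{proposition}
\label{pr:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Theorem~\ref{th:as} fails if Assumption~\ref{as:unique} is replaced
by uniqueness of the local minimum.
\item[(b)] Theorem~\ref{th:as} fails if the last condition in~\eqref{eq:param}
is replaced by $\tau_n\to\infty$, even for logarithmic $\tau_n$.
\item[(c)] With $\gamma_n=1/n$, the rate $O(n^{-2/3})$ can fail if
$\delta_n=n^{-2/3}$. If $\delta_n=n^{-1/6}$, it can fail for each
$\kappa\le1/3$.
\item[(d)] With $\gamma_n=1/n$ and $\delta_n=n^{-1/6}$,
inequality~\eqref{eq:announced} can fail for each $\kappa\in(1/3,\kappa_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\mathcal X=\{0,1\}$ and $K=1$. Except in (b), all entries of $P_\theta$
equal $1/2$, so that $C_1=1$ is admissible, and $\tau_n\ge1$
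satisfies~\eqref{eq:tau} with $\alpha>1$.

(a) Let $F(\theta,x)=f(\theta)$, where $f$ is smooth, $f'<0$ on
$(-\infty,-1)$, $f'>0$ on $(-1,\infty)\setminus\{0\}$, $f'(\theta)=\theta^2$
on $[0,2]$, and $f'(\theta)=2(\theta+1)$ for $|\theta|\ge3$. The only local
minimum is $-1$, and (1.c) holds with $b(\theta)=(\theta+1)^2$ plus a
constant. Take $\gamma_n=1/(16n)$, $\delta_n=n^{-1/6}$ and $\theta_1=1$. If
$\delta_n\le\theta_n\le1$, then
$\theta_{n+1}=\theta_n-\gamma_n(\theta_n^2+\delta_n^2/3)$. This expression
increases with $\theta_n$, so
\[
 1\ge\theta_{n+1}\ge\delta_n\Bigl(1-\frac1{12n}\Bigr)\ge\delta_{n+1}.
\]
By induction, all iterates are positive.

(b) Let $x_{\rm start}=1$, let state $0$ be absorbing, and let
$P_\theta(1,0)=1/2$. Take
\[
 F(\theta,x)=\sqrt{1+(\theta+1)^2}+1+x\,\mathbb I_{\{\theta<0\}},
\]
with the square root as $b$. Then $\theta^*=-1$. Choose $\gamma_n=g/n$,
$\delta_n=\frac14(n+1)^{-1/6}$, $\tau_n=\lceil\frac16\log_2(n+1)\rceil$ and
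$\theta_1=\delta_1$. We always have $|Y_n|\le1+1/(2\delta_n)\le1/\delta_{n+1}$.
If $0\le\theta_n<\delta_n$, we also have
$\E_nY_n\le1-2^{-\tau_n}/(2\delta_n)\le0$.
Put $e_n:=(1-\theta_n/\delta_n)^+$. On $\{\theta_n\ge0\}$, we have
$e_{n+1}\le|e_n+\gamma_nY_n/\delta_{n+1}|$ and $e_n\E_nY_n\le0$, hence
\[
 \E_ne_{n+1}^2\le e_n^2+\gamma_n^2/\delta_{n+1}^4 .
\]
Moreover, $e_1=0$, and $\theta_n<0$ implies $e_n>1$. Summing up to the first
negative iterate, as in~\eqref{eq:stop}, shows that such an iterate exists
with probability at most $\sum_n\gamma_n^2/\delta_{n+1}^4$. This is less than
$1$ for small $g$.

(c) Let $F(\theta,x)=\kappa\theta^2/2+1+x$, so that $C_2=2\kappa$. Then
$u_n:=\E\theta_n^2$ satisfies
\[
 u_{n+1}=(1-\kappa/n)^2u_n+1/(8n^2\delta_n^2).
\]
For $\delta_n=n^{-2/3}$, this gives
$n^2u_{n+1}=(n-1)^2u_n+n^{4/3}/8$ when $\kappa=1$, so $u_n\to\infty$. For
$\delta_n=n^{-1/6}$ and $\kappa\le1/3$, we use $1-\kappa/n\ge(1-1/n)^{1/3}$ to
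get $n^{2/3}u_{n+1}\ge(n-1)^{2/3}u_n+1/(8n)$, so $n^{2/3}u_n\to\infty$.

(d) For small $\eta>0$, let $k:=\kappa+2\eta$ and
\[
 b(\theta)=k\theta^2/2,\qquad
 G(\theta,x)=\eta^2(2+\sin\theta)-\eta^3\sin(\theta/\eta).
\]
Then $\theta^*=0$, $f''\ge\kappa$, $f''(0)=k$ and $f'''(0)=1-\eta^2$. Also,
$C_0\le1+\eta^2$, $C_2=2k$ and $0<G\le4\eta^2$. The sequence
$z_n:=n^{1/3}\theta_n$ is deterministic, and it is bounded by
Theorem~\ref{th:rate}. Taylor's formula gives
\[
 n(z_{n+1}-z_n)=-(k-1/3)z_n-(1-\eta^2)/6+o(1).
\]
Hence $\limsup|z_n|\ge(1-\eta^2)/(6k-2)$, since otherwise $z_n\to-\infty$. As
$\eta\to0$, the square of this lower bound tends to $1/(6\kappa-2)^2$, while
the right side of~\eqref{eq:announced} tends to $1/(2\kappa^2)$. The former
limit is larger when $1/3<\kappa<\kappa_0$.
\end{proof}

\appendix[Proof of the Main Results]

Translate the parameter so that $\theta^*=0$. We first bound the mean and the
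variance of one step. Define
\[
 \Delta_n:=\frac{f(\theta_n+\delta_n)-f(\theta_n-\delta_n)}{2\delta_n}-f'(\theta_n),
 \qquad
 w_n:=\Gm C_1\frac{\gamma_n}{\delta_n}\rho^{\tau_n},
 \qquad
 v_n:=\frac{\Gm^2\gamma_n^2}{8K\delta_n^2}.
\]
The mean value theorem gives $|\Delta_n|\le\ell\delta_n$. By (1.d) and
Assumption~\ref{as:unique}, $f'(\theta)$ has the sign of $\theta$. Since
$|f'(\theta)|\le\ell|\theta|$, it follows that
$|\theta-\gamma_nf'(\theta)|=|\theta|-\gamma_n|f'(\theta)|$ once
$\ell\gamma_n\le1$. As $\gamma_n\to0$ in both theorems, we consider only
such~$n$.

By (1.c) and Assumption~\ref{as:mixing}, each of the $2K$ costs
in~\eqref{eq:update} has conditional mean within $\Gm C_1\rho^{\tau_n}$ of
$f(\theta_n\pm\delta_n)$, and conditional variance at most $\Gm^2/4$.
Therefore
\begin{equation}
\label{eq:step}
 |\E_n\theta_{n+1}|\le|\theta_n|-\gamma_n|f'(\theta_n)|+\gamma_n|\Delta_n|+w_n,
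 \qquad \Var_n\theta_{n+1}\le v_n .
\end{equation}
The Markov chain plays no further role. Given deterministic radii $a_n\ge0$,
let $d_n:=(|\theta_n|-a_n)^+$.

\begin{lemma}
\label{lem:main}
Let $T_n:\R_+\to\R_+$ be nondecreasing and $q_n$-Lipschitz. If
$|\E_n\theta_{n+1}|\le T_n(|\theta_n|)$ and $T_n(a_n)\le a_{n+1}$, then
\[
 \E_nd_{n+1}^2\le q_n^2d_n^2+v_n .
\]
\end{lemma}

\begin{proof}
We have $|\E_n\theta_{n+1}|\le T_n(a_n+d_n)\le a_{n+1}+q_nd_n$. So the point
$y$ of $[-a_{n+1},a_{n+1}]$ nearest to $\E_n\theta_{n+1}$ lies within $q_nd_n$
of it. Since $d_{n+1}\le|\theta_{n+1}-y|$, we get
$\E_nd_{n+1}^2\le(\E_n\theta_{n+1}-y)^2+\Var_n\theta_{n+1}\le q_n^2d_n^2+v_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:as}}

By~\eqref{eq:param}, both $\sum v_n$ and $\sum w_n$ are finite. Fix $\eps>0$
and let $c:=\frac12\inf_{|\theta|\ge\eps}|f'(\theta)|$, which is positive by
(1.d) and Assumption~\ref{as:unique}. Take any $N$ so large that
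$\sum_{n\ge N}w_n\le\eps$, and that $\ell\delta_n\le c$ and $c\gamma_n\le\eps$
for $n\ge N$. For these $n$, separating the cases $|\theta_n|<\eps$ and
$|\theta_n|\ge\eps$ in~\eqref{eq:step} gives
\begin{equation}
\label{eq:T1}
 |\E_n\theta_{n+1}|\le T_n(|\theta_n|),\qquad
 T_n(u):=\max\{2\eps,\,u-c\gamma_n\}+w_n .
\end{equation}
Let $A$ be the largest possible value of $|\theta_N|$, and choose
\[
 a_n:=\max\Bigl\{2\eps,\;A-c\sum_{i=N}^{n-1}\gamma_i\Bigr\}+\sum_{i=N}^{n-1}w_i .
\]
Then $T_n(a_n)\le a_{n+1}$ and $d_N=0$. Since $\sum\gamma_n=\infty$, we also
have $a_n\le3\eps$ for large $n$.

Lemma~\ref{lem:main} gives $\E_nd_{n+1}^2\le d_n^2+v_n$. Let $\sigma$ be the
first $n\ge N$ with $d_n>\eps$. Multiplying by $\mathbb I_{\{\sigma>n\}}$,
taking expectations and summing over $N\le n<m$, we obtain
\begin{equation}
\label{eq:stop}
 \eps^2\,\Pb(\sigma\le m)\le\E d_{\min\{\sigma,m\}}^2\le\sum_{n\ge N}v_n .
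\end{equation}
Hence $\Pb(\limsup_n|\theta_n|>4\eps)\le\Pb(\sigma<\infty)
\le\eps^{-2}\sum_{n\ge N}v_n$. The same sum without stopping gives
$\limsup_n(\E\theta_n^2)^{1/2}\le3\eps+(\sum_{n\ge N}v_n)^{1/2}$. Let
$N\to\infty$ and then $\eps\to0$. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

Fix $k\in(1/(3g),\kappa)$ and $B>B'>|f'''(0)|/6$. Choose $\eta>0$ with
$|f'''|\le6B'$ on $[-2\eta,2\eta]$, and suppose that $\delta_n\le\eta$. If
$|\theta_n|\le\eta$, Taylor's formula gives $|\Delta_n|\le B'n^{-1/3}$.
Otherwise, $|\Delta_n|\le(\ell\delta_n/\eta)|\theta_n|$. Moreover,
$|f'(\theta_n)|\ge\kappa|\theta_n|$ by Assumption~\ref{as:convex}, and
$w_n=o(\gamma_nn^{-1/3})$ by~\eqref{eq:tau}. So, beyond some deterministic
index, \eqref{eq:step} gives
\[
 |\E_n\theta_{n+1}|\le T_n(|\theta_n|),\qquad
 T_n(u):=q_nu+B\gamma_nn^{-1/3},\qquad q_n:=1-kg/n\ge0 .
\]
Put $\mu:=k-1/(3g)$ and choose $a_n:=(B/\mu)\,n^{-1/3}$. Bernoulli's
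inequality $1-s/n\le(n/(n+1))^s$, valid for $s\ge0$, yields
\[
 T_n(a_n)=\Bigl(1-\frac1{3n}\Bigr)a_n\le a_{n+1},\qquad
 q_n^2\le\Bigl(\frac n{n+1}\Bigr)^p,\qquad\text{where }p:=2kg=\frac23+2\mu g .
\]
By Lemma~\ref{lem:main},
\[
 (n+1)^p\,\E d_{n+1}^2\le n^p\,\E d_n^2+\frac{\Gm^2g^2}{8K}\,(n+1)^pn^{-5/3}.
\]
This telescopes. Since $\sum_{i<n}(i+1)^pi^{-5/3}\sim n^{p-2/3}/(2\mu g)$,
which tends to infinity, we get
$\limsup_nn^{2/3}\,\E d_n^2\le\Gm^2g/(16K\mu)$. Finally,
$|\theta_n|\le a_n+d_n$ gives
\[
 \limsup_{n\to\infty}n^{1/3}(\E\theta_n^2)^{1/2}
 \le\frac B\mu+\frac{\Gm}4\sqrt{\frac g{K\mu}} .
\]
Let $k\uparrow\kappa$ and $B\downarrow|f'''(0)|/6$. \qed

\begin{remark}
Both theorems also hold without restarts, when each run begins where the
previous one ended. Conditioning on everything that precedes a run leaves the
bound on the mean in~\eqref{eq:step} unchanged. It also bounds the conditional
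covariance of two costs of episode $n$ by $\Gm^2C_1\rho^{\tau_n}$ in absolute
value. Thus $v_n$ is multiplied by at most $1+8KC_1\rho^{\tau_n}$, which
affects neither conclusion.
\end{remark}

\end{document}
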